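# Impartial Peer Selection with Low Distortion in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric peer selection, $n$ agents rank one another by distance, and a voting rule chooses $k$ of them from these rankings. Cembrano and Shahkarami (2025) studied this problem on the line. They asked what is possible in general metrics, whether distortion $3$ can be beaten for $q$-cost, and whether bounded distortion is compatible with impartiality or strategyproofness. We address all three questions for deterministic rules.

Our main result is an *impartial* rule, under which no agent can affect their own selection, with distortion at most $2$ for additive cost. The guarantee holds in every metric space, for every committee size, and for every monotone symmetric norm of the agents' costs. As $n$ grows, the constant is optimal for $k=1$, even without impartiality.

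For utilitarian $q$-cost with $q>k/2$, the same rule is asymptotically optimal when $q=o(n)$. A second rule, for which we do not claim impartiality, has distortion at most $1+\frac{2n}{2n-q+1}$. This is exactly optimal for odd $q=k\ge3$ and even $n\ge2k$, so $7/3$ is the optimal constant over all elections with $n\ge2q$. On the line, $7/3$ is achievable for every $n$.

Finally, for $n\ge6k$ and unrestricted reports, the optimal distortion of a strategyproof rule under utilitarian additive cost is exactly $1+\frac{n-2}{2k}$.

## 1 Introduction

A group that elects a committee from its own members faces two difficulties. Ballots reveal whom an agent prefers but not by how much, and every voter has a personal stake in the outcome.

The first difficulty is the subject of *metric distortion* (Anshelevich et al., 2018). Agents lie in an unknown metric space and rank candidates by distance. A rule is judged by the worst-case ratio between the social cost of its outcome and the optimal social cost. An agent's cost for a committee is usually either the *additive cost*, their total distance to its members, or the *$q$-cost*, their distance to its $q$th closest member.

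The second difficulty is the subject of *impartial selection* (Alon et al., 2011; Holzman and Moulin, 2013), which requires that an agent's ballot have no effect on whether that agent is selected. For deterministic rules this requirement can be very costly. With approval ballots and $k<n$, no deterministic impartial rule that selects exactly $k$ agents guarantees a positive fraction of the maximum number of approvals (Alon et al., 2011).

Cembrano and Shahkarami (2025) introduced a model in which both difficulties arise: metric committee elections where voters and candidates coincide. Their results concern the line and leave three questions open.

1. Which rules have small distortion for utilitarian additive cost beyond the line? They identify this as the main open question.
2. For utilitarian $q$-cost with $q>k/2$, can one beat the bound of $3$ inherited from general elections?
3. Can impartial or strategyproof rules have bounded distortion?

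We show that impartiality is compatible with small, and often asymptotically optimal, distortion in every metric space. Strategyproofness forces distortion of order $n/k$.

### 1.1 Our Contributions and Techniques

Table 1 summarizes our bounds. All of our rules are deterministic and run in polynomial time.

| Cost | Rules | Lower bound | Upper bound |
|---|---|---|---|
| additive | impartial | $2-\frac2n$ for $k=1$, $n$ even [P. 1] | $2$ [T. 1] |
| additive | strategyproof, $n\ge6k$ | $1+\frac{n-2}{2k}$ [T. 7] | $1+\frac{n-2}{2k}$ [T. 7] |
| $q$-cost | impartial, $q<n$ | $2$ [T. 3] | $2+\frac{3q}{n-q}$ [T. 4] |
| $q$-cost | all | $1+\frac{n}{n-q+1+\lfloor k/2\rfloor}$ [T. 3] | $1+\frac{2n}{2n-q+1}$ [T. 5] |
| $q$-cost, line | all | $\frac{11}5$, as a supremum over $n,k,q$ [T. 6] | $\frac73$ [T. 6] |

*Table 1. Utilitarian distortion, in general metrics except for the last row. All $q$-cost bounds assume $q>k/2$. Theorem 3 assumes $k\ge2$ and even $n\ge2q$.*

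**Additive Cost.** Our main rule, Veto Relay, first eliminates a fixed agent. From then on, the most recently eliminated agent eliminates their least preferred remaining agent, until $k$ remain. The rule is impartial because it never reads a winner's ballot.

We bound the agents' costs using a doubly stochastic matrix, which gives distortion $2$ for all committee sizes and all monotone symmetric norms at once. The constant is asymptotically optimal for $k=1$. For $k=o(n)$, it is also asymptotically optimal among rules that never read a winner's ballot. We do not claim optimality among all rules for $k\ge2$.

The idea extends to single-winner elections in which voters and candidates overlap arbitrarily. There it gives an impartial rule with the optimal distortion of $3$.

**Utilitarian $q$-Cost.** For $q>k/2$ and $q=o(n)$, Veto Relay has distortion $2+o(1)$, and no rule is asymptotically better. For larger $q$, a few outliers in the committee can determine everyone's cost. Our second rule, Veto with Refunds, charges a veto against an agent to those who rank that agent highly, and returns the veto if they are later vetoed themselves. Its guarantee matches our lower bound exactly for odd $q=k\ge3$ and even $n\ge2k$. On the line, we narrow the worst-case gap from $[2,3]$ to $[11/5,7/3]$.

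**Strategyproofness.** We show that any agent whom a strategyproof rule ever selects is selected either on the support of a single voter or by defeating a single rival. This gives a lower bound of $1+\frac{n-2}{2k}$ for $n\ge6k$, which $k$ separate majority votes attain.

### 1.2 Further Related Work

**Single-Winner Voting.** Distortion originates with Procaccia and Rosenschein (2006). In the metric setting, Anshelevich et al. (2018) proved a deterministic lower bound of $3$, and Gkatzelis et al. (2020) matched it. The latter paper also gives distortion $2$ for selecting one peer, without impartiality.

Kizilkaya and Kempe (2022) attained distortion $3$ with Plurality Veto, a descendant of voting by veto (Mueller, 1978; Moulin, 1981). It is the closest predecessor of our veto rules. We borrow from it, and from Gkatzelis et al., the argument that matches each voter to a candidate they like no more than the winner. Our additions are the impartial order of vetoes, the analysis for committees, and the refunds.

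For randomized selection of one peer, Hajiaghayi and Mahdavi (2026) place the optimal distortion between $1+1/\sqrt3$ and $7/4$. They also show that $2$ is optimal for deterministic selection of one peer.

**Multi-Winner Voting.** For additive cost, iterating an optimal single-winner rule gives distortion $3$ (Goel et al., 2018), and Kizilkaya et al. (2026) extend this to position-weighted rankings. This reduction does not carry over the peer bound of $2$, because selected agents continue to vote after they stop being candidates. Applying the matching lemma of Gkatzelis et al. with uniform weights on the remaining candidates gives $1+\frac{n}{n-k+1}$. That bound approaches $2$ only for $k=o(n)$ and does not address impartiality.

Caragiannis et al. (2022) introduced $q$-cost and proved that $3$ is optimal in general elections when $q>k/2$. For $q\le k/2$, distortion is unbounded even for peers on the line (Cembrano and Shahkarami, 2025). Guarantees for all symmetric norms correspond to the fairness ratio of Goel et al. (2017).

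**Mechanism Design in Committee Selection.** Relying on the ballots of agents who cannot win is a standard route to impartiality (Alon et al., 2011; Fischer and Klimm, 2015). Impartial rankings were studied by Kahng et al. (2018) and Cembrano et al. (2023). We are not aware of an earlier deterministic impartial rule with constant metric distortion. Our analysis of strategyproofness adapts the adjacent-swap method of Gibbard (1977) to agents who rank themselves first.

## 2 Preliminaries

**Election.** There is a set $A=[n]$ of agents and a committee size $k\in[n]$. Each agent $a$ submits a *ballot*, a linear order $\succ_a$ on $A$ with $a$ first. A *profile* $\succ$ consists of one ballot per agent. A *committee* is a set of $k$ agents.

**Metric.** A metric is a symmetric function $d\colon A\times A\to\mathbb R_{\ge0}$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct agents may be at distance zero. The metric is *consistent* with $\succ_a$ if $b\succ_ac$ implies $d(a,b)\le d(a,c)$. It is consistent with a profile if it is consistent with every ballot. Since $d(a,a)=0$, asking agents to rank themselves first loses no generality.

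**Social cost.** The cost $\mathrm{SC}(S,a)$ of a committee $S$ for agent $a$ is $\sum_{s\in S}d(a,s)$ under additive cost. Under $q$-cost, with $q\in[k]$, it is the $q$th smallest of these $k$ distances. The *utilitarian* social cost is $\mathrm{SC}(S)=\sum_a\mathrm{SC}(S,a)$.

More generally, one may apply a *monotone symmetric norm* to the vector of costs. This is a norm that is invariant under permutations of coordinates and nondecreasing on nonnegative vectors. The maximum norm gives the *egalitarian* social cost. Social cost is utilitarian unless stated otherwise.

**Voting rules and distortion.** An $(n,k)$-voting rule $f$ maps profiles to committees. Its *distortion* is the infimum of all $\gamma$ such that $\mathrm{SC}(f(\succ))\le\gamma\,\mathrm{SC}(O)$ for every profile, consistent metric, and committee $O$.

**Incentives.** A rule is *impartial* if changing the ballot of $a$ never changes whether $a$ is selected. It is *strategyproof* if
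$$\mathrm{SC}(f(\succ),a)\le \mathrm{SC}(f(\succ'_a,\succ_{-a}),a)$$
for every agent $a$, profile $\succ$, ballot $\succ'_a$, and metric consistent with $\succ_a$. As usual for dominant strategies, neither the deviation nor the other agents' reports are restricted.

### 2.1 Bounding Distances by Costs

Under $q$-cost, let $N_a$ denote the first $q$ agents on the ballot of $a$. We repeatedly use the following observation, whose intersection argument is due to Caragiannis et al. (2022).

**Lemma 1.** *Fix a profile, a consistent metric, and a committee $O$. Let $x_a=\mathrm{SC}(O,a)/k$ under additive cost, and let $x_a=\mathrm{SC}(O,a)$ under $q$-cost with $q>k/2$. Then*
$$d(a,b)\le x_a+x_b\qquad\text{for all }a,b\in A.\tag{1}$$
*Under $q$-cost, we also have $d(a,b)\le x_a$ for all $b\in N_a$.*

*Proof.* For additive cost, average $d(a,b)\le d(a,o)+d(b,o)$ over $o\in O$. For $q$-cost, the $q$ members of $O$ closest to $a$ and the $q$ members closest to $b$ have a common element, because $2q>k$. The triangle inequality through this element gives (1). Finally, at least $q$ agents lie within distance $x_a$ of $a$, so all agents in $N_a$ do. ∎

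## 3 Additive Cost

### 3.1 An Impartial Rule

In a veto procedure, an agent's veto bounds their distance to every survivor. We would therefore like almost everyone to cast a veto, but impartiality prevents agents from protecting their own candidacy. Both requirements are met if agents receive their veto at the moment they are eliminated.

**Voting Rule 1 (Veto Relay).** *Let $a_1=1$. For $i=1,\dots,n-1$, let $a_{i+1}$ be the agent that $a_i$ ranks last in $A\setminus\{a_1,\dots,a_i\}$. Return $S=\{a_{n-k+1},\dots,a_n\}$.*

The sequence does not depend on $k$. The committees are therefore the prefixes of a single ranking $a_n,\dots,a_1$.

**Theorem 1.** *For all $n\ge k\ge1$, Veto Relay is impartial. In fact, no agent can affect their own position in the sequence. Under additive cost, its outcome $S$ satisfies*
$$\big\|(\mathrm{SC}(S,a))_{a\in A}\big\|\le2\,\big\|(\mathrm{SC}(O,a))_{a\in A}\big\|$$
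*for every consistent metric, every committee $O$, and every monotone symmetric norm.*

The proof charges each eliminated agent, except the last, to the agent they eliminate. The last eliminated agent and the committee members are charged evenly to the committee. No agent receives a total charge above one.

*Proof.* The agents $a_1,\dots,a_i$ are determined by the ballots of $a_1,\dots,a_{i-1}$. Hence $a_i$ stays in position $i$ whatever they report.

The cost bound is trivial for $k=n$, so let $t=n-k\ge1$. Define an $A\times A$ matrix $M$ with the following nonzero entries:

- $M(a_i,a_{i+1})=1$ for $1\le i<t$;
- $M(a,b)=1/k$ for $a\in S\cup\{a_t\}$ and $b\in S\setminus\{a\}$;
- $M(a,a_1)=1/k$ for $a\in S$.

Every row sums to one. Each of the columns $a_2,\dots,a_t$ has a single entry $1$. Column $a_1$ and each column in $S$ have $k$ entries $1/k$. Thus $M$ is doubly stochastic.

Let $y_a=\mathrm{SC}(S,a)/k$. We claim that
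$$y_a\le\sum_{b\in A}M(a,b)\,d(a,b)\qquad\text{for all }a\in A.\tag{2}$$
If $a=a_i$ with $i<t$, every member of $S$ was available when $a_i$ chose $a_{i+1}$. Each member is therefore within distance $d(a_i,a_{i+1})$ of $a_i$, which gives (2). If $a\in S\cup\{a_t\}$, the terms with $b\in S\setminus\{a\}$ already sum to $y_a$, since $d(a,a)=0$.

Let $x$ be as in Lemma 1. By (1) and (2), we have $y\le x+Mx$ coordinatewise. By the Birkhoff–von Neumann theorem, $M$ is a convex combination of permutation matrices, so $\|Mx\|\le\|x\|$. We conclude that $\|y\|\le2\|x\|$. ∎

The first agent is arbitrary. Drawing them uniformly at random treats all agents symmetrically and preserves the theorem for every outcome of the draw.

### 3.2 Lower Bounds

An *elimination rule* reads ballots one at a time, in an order that may depend on what it has read, and never selects an agent whose ballot it has read. Veto Relay, stopped when $k$ agents remain, is such a rule.

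The first part of the next proposition extends the standard two-group construction for one winner (see Gkatzelis et al., 2020; Hajiaghayi and Mahdavi, 2026).

**Proposition 1.** *Let $n\ge2k$ and consider utilitarian additive cost.*

1. *If $n$ is even, every rule has distortion at least $1+\frac{\lceil k/2\rceil}{k}\left(1-\frac2n\right)$.*
2. *Every elimination rule has distortion at least $2-\frac{k}{n-1}$.*

*Proof.* For the first part, split $A$ into equal groups $A_1,A_2$, and let all agents rank their own group first. By symmetry, assume the rule selects at least $\lceil k/2\rceil$ agents of $A_2$. Set distances within $A_1$ to $0$ and all other distances between distinct agents to $1$. This metric is consistent. Selecting an agent of $A_1$ contributes $n/2$ to the social cost, and selecting an agent of $A_2$ contributes $n-1$. Comparing with a committee inside $A_1$ gives the bound.

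For the second part, run the rule on any profile and let $O$ be the first $k$ agents whose ballots it reads. If it reads fewer, complete $O$ with agents it does not select, which is possible because $n\ge2k$. Now let every agent outside $O$ rank $O$ directly after themselves. The execution is unchanged until the rule stops or has read $k$ ballots, so the new outcome is disjoint from $O$.

Set the distance between distinct agents to $2$ if both lie outside $O$, and to $1$ otherwise. This is consistent with the new profile. Each agent of $O$ contributes $n-1$, and each other agent contributes $2(n-1)-k$. ∎

### 3.3 Elections in Which Only Some Voters Are Candidates

In this subsection, $V$ and $C$ are nonempty finite sets of voters and candidates in a common metric space. They may overlap arbitrarily. Voters rank $C$, voters in $C$ rank themselves first, and one winner is chosen. Impartiality is required for the agents in $V\cap C$.

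**Theorem 2.** *There is an impartial rule whose winner $w$ satisfies, for every consistent metric and every $o\in C$,*
$$\sum_{v\in V}d(v,w)\le2\sum_{v\in V\cap C}d(v,o)+3\sum_{v\in V\setminus C}d(v,o).$$

The optimal single-winner distortion of $3$ can thus be attained impartially.

*Proof.* We schedule Plurality Veto as a relay. Each voter $u$ places a token on their first choice $\tau(u)$. For $u\in C$ we have $\tau(u)=u$, so no candidate's ballot is read at this stage. A candidate is *standing* while they hold a token.

Repeat the following step $|V|-1$ times. If some voter has not yet vetoed and is not a standing candidate, the first such voter vetoes by removing a token from their least preferred standing candidate. Otherwise, *discard* a token of the first standing candidate. The holder of the last token wins.

The winner's ballot is never read. An agent who wins with one ballot therefore wins with every ballot, so the rule is impartial.

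Suppose a discard occurs, and consider the first one. At that moment there are as many tokens as voters who have not vetoed, and all these voters are standing. They are therefore exactly the standing candidates, with one token each. From then on, every step eliminates a voter who has not vetoed. Hence there is no second discard, and $w$ is a voter who never vetoes.

With or without a discard, at most one voter other than $w$ never vetoes. Match this voter, if there is one, to the last token. Match every voter who vetoed to the token they removed. All voters other than $w$ are now matched to distinct tokens.

If $v$ is matched to the token placed by $u$, then
$$d(v,w)\le d(v,\tau(u))\le d(v,o)+d(o,\tau(u)).$$
The last term equals $d(u,o)$ if $u\in C$. Otherwise it is at most $d(o,u)+d(u,\tau(u))\le2d(u,o)$. Summing over voters and using $d(w,w)=0$ proves the bound. ∎

## 4 Utilitarian $q$-Cost

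We return to peer selection and assume $k/2<q\le k$ throughout this section. In the upper bounds, $x_a$ denotes the cost of an optimal committee for agent $a$, and $X=\sum_ax_a$.

### 4.1 An Impossibility Result

With two opposing groups, one group receives at most half of the seats. We place that group at a single point and spread out the other.

**Theorem 3.** *Let $k\ge2$, let $k/2<q\le k$, and let $n\ge2q$ be even. Every $(n,k)$-voting rule has distortion at least*
$$1+\frac{n}{n-q+1+\lfloor k/2\rfloor}\ge2$$
*for utilitarian $q$-cost in general metrics.*

*Proof.* Split $A$ into equal groups $A_1,A_2$ and fix an order on each. Every agent ranks themselves, then the rest of their group, then the other group, following these orders. By symmetry, assume the outcome $S$ has at most $\lfloor k/2\rfloor$ members in $A_1$.

Let $p=q-1-\lfloor k/2\rfloor\ge0$, and let $P$ be the first $p$ agents of $A_2$. Set the distance between distinct agents to $0$ if both lie in $A_1$, to $1$ if at least one lies in $P$, and to $2$ otherwise. This is a consistent metric.

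An agent of $A_1$ has at most $\lfloor k/2\rfloor+p<q$ members of $S$ at distance below $2$. An agent of $A_2\setminus P$ has at most $p+1<q$ such members. All these agents have cost $2$. Agents of $P$ have cost $1$, because $q\ge2$. Thus $\mathrm{SC}(S)=2n-p$.

A committee with at least $q$ members in $A_1$ costs at most $p+2(n/2-p)=n-p$. The ratio is at least $1+n/(n-p)$. ∎

### 4.2 Voting Rules for General Metrics

When $q=o(n)$, our impartial rule asymptotically matches this lower bound.

**Theorem 4.** *For $k/2<q\le k\le n$ and $q<n$, Veto Relay has distortion at most $2+\frac{3q}{n-q}$ for utilitarian $q$-cost.*

*Proof.* Let $t=n-q$ and $T=\{a_{t+1},\dots,a_n\}\subseteq S$. Each agent's cost is at most their largest distance to a member of $T$. For $i\le t$, Lemma 1 gives
$$\mathrm{SC}(S,a_i)\le d(a_i,a_{i+1})\le x_{a_i}+x_{a_{i+1}}.$$
For $a\in T$ and every $i\le t$, it gives
$$\mathrm{SC}(S,a)\le d(a,a_i)+d(a_i,a_{i+1})\le x_a+2x_{a_i}+x_{a_{i+1}}.$$
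Averaging over $i$ yields $\mathrm{SC}(S,a)\le x_a+3X/t$ for $a\in T$. Summing over all agents, we obtain $\mathrm{SC}(S)\le2X+3qX/t$. ∎

To obtain an exact bound, we use the second part of Lemma 1. A veto against $b$ can be charged directly to $b$, at price $x_b$. It can also be charged indirectly to any agent $c$ with $b\in N_c$, at price $2x_c$. Indirect charges let surviving agents absorb vetoes, while direct charges are cheaper for agents who will be eliminated. We do not know in advance who survives, so we make indirect charges refundable.

**Voting Rule 2 (Veto with Refunds).** *Give every agent $L=2n-q+1$ unused vetoes and an empty account. Set $T=A$. While some agent $a$ has an unused veto, let $b$ be the agent that $a$ ranks last in $T$, and proceed as follows.*

- ***Indirect step.*** *If some $c\in T$ with $b\in N_c$ has fewer than $n$ vetoes in their account, place one veto of $a$ there and mark it indirect.*
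- ***Direct step.*** *Otherwise, place one veto of $a$ in the account of $b$ and mark it direct. If this account contains an indirect veto, return one such veto to its owner as unused. If the account now holds $2n$ vetoes and $|T|>q$, remove $b$ from $T$.*

*Return a committee with at least $q$ members in $T$. Resolve all choices by a fixed order.*

Let $\alpha_c$ and $\beta_c$ be the numbers of direct and indirect vetoes in the account of $c$. The next lemma shows that no agent is overcharged.

**Lemma 2.** *Veto with Refunds stops after at most $4n^2$ steps. At all times, $\alpha_c+2\beta_c\le2n$ for every $c\in A$.*

*Proof.* Call $\lambda_c=\alpha_c+\beta_c$ the *load* of $c$. No step decreases $\lambda_c$ or $\alpha_c$. An indirect step leaves the affected load at most $n$. A direct step increases a load only if the account has no indirect veto. Hence
$$\beta_c>0\implies\lambda_c\le n.\tag{3}$$

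We next show that no load exceeds $2n$. Consider a step in which $\lambda_b$ reaches $2n$. It must be a direct step. If it removes $b$, the account of $b$ never changes again. Otherwise $|T|=q$, and we claim that the rule stops.

Let $c\in T\setminus\{b\}$. Since $|N_c|=q>|T\setminus\{b\}|$, the set $N_c$ contains $b$ or a removed agent. A direct step was taken against that agent while $c$ belonged to $T$. No indirect step was available then, so $\lambda_c\ge n$. The removed agents and $b$ have load $2n$ each. Therefore
$$\sum_{c\in A}\lambda_c\ge2n(n-q+1)+n(q-1)=nL.$$
All vetoes are in accounts, which proves the claim.

If $\beta_c=0$, then $\alpha_c+2\beta_c=\lambda_c\le2n$. Otherwise, (3) gives $\alpha_c+2\beta_c\le2\lambda_c\le2n$. Finally, every step increases the integer $\sum_c(\lambda_c+\alpha_c)$, which never exceeds $4n^2$. ∎

**Theorem 5.** *For all $k/2<q\le k\le n$, Veto with Refunds has distortion at most*
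$$1+\frac{2n}{2n-q+1}$$
*for utilitarian $q$-cost in general metrics. This is exactly optimal when $q=k\ge3$ is odd and $n\ge2k$ is even. The supremum of the optimal distortion over all $n,k,q$ with $q>k/2$ and $n\ge2q$ is $7/3$.*

*Proof.* At termination, every veto lies in an account. Consider a veto of $a$, and let $b$ be the agent that $a$ ranked last in $T$ when this veto was last placed. The set $T$ only shrinks, and $S$ contains at least $q$ of its final members. Hence $\mathrm{SC}(S,a)\le d(a,b)$.

If the veto is direct, Lemma 1 gives $\mathrm{SC}(S,a)\le x_a+x_b$. If it is indirect and lies in the account of $c$, then $b\in N_c$, so
$$\mathrm{SC}(S,a)\le d(a,c)+d(c,b)\le x_a+2x_c.$$
Summing over all vetoes and applying Lemma 2, we obtain
$$L\cdot\mathrm{SC}(S)\le LX+\sum_{c\in A}(\alpha_c+2\beta_c)\,x_c\le(L+2n)X.$$

For odd $q=k\ge3$ and even $n\ge2k$, this bound equals the one in Theorem 3. For $n\ge2q$, it is at most $1+\frac{4q}{3q+1}<\frac73$. Taking $n=2k$ and letting odd $q=k$ grow shows that the supremum is $7/3$. ∎

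### 4.3 The Line Metric

On the line, we can remove the condition $n\ge2q$. When $n<2q$, it suffices to select the $q$ favorite agents of a median.

**Theorem 6.** *Consider utilitarian $q$-cost on the line. For all $k/2<q\le k\le n$, some rule has distortion at most $7/3$. For odd $q=k\ge3$ and $n=2k$, every rule has distortion at least $\frac{11k+1}{5k+3}$.*

*Proof.* For the upper bound, Theorem 5 lets us assume $n<2q$. The order of the agents can be read from the profile (Cembrano and Shahkarami, 2025). Indeed, an agent whom someone ranks last lies at an extreme, and that agent's ballot sorts the positions.

Relabel the agents so that their positions are $y_1\le\dots\le y_n$. Let $m=\lceil n/2\rceil$, and translate so that $y_m=0$. The rule returns a committee $S\supseteq N_m$.

Let $r_a=\max_{b\in N_a}d(a,b)\le x_a$ and $\rho=r_m$. Then $\mathrm{SC}(S,a)\le|y_a|+\rho$. It suffices to show that the quantities
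$$\varphi_a=\tfrac73r_a-|y_a|-\rho$$
have a nonnegative sum.

Let $I=\{n-q+1,\dots,q\}$. This set contains $m$ and lies inside every set of $q$ consecutive agents. The agents within distance $r_a$ of $a$ are consecutive, and there are at least $q$ of them. Together with the triangle inequality, this gives
$$r_a\ge d(a,b)\ \text{ for }b\in I,\qquad r_a\ge|y_a|,\qquad r_a\ge\rho-|y_a|.\tag{4}$$
In particular, $\frac73r_a\ge\frac53|y_a|+\frac23(\rho-|y_a|)$, so $\varphi_a\ge-\rho/3$ for every $a$. If $|y_a|\ge\rho$, then $\varphi_a\ge\frac43|y_a|-\rho\ge\rho/3$.

The agents with $|y_a|<\rho$ are consecutive and number fewer than $q$. They therefore lie in a set $W\supseteq I$ of $q$ consecutive agents. Since $|A\setminus W|=|W\setminus I|=n-q$, the sum of $\varphi_a$ over $A\setminus I$ is nonnegative.

For $a\in I$, let $a'=n+1-a\in I$. These agents lie weakly on opposite sides of $m$, so $\sigma:=|y_a|+|y_{a'}|=d(a,a')$. By (4), the sum $r_a+r_{a'}$ is at least $2\sigma$ and at least $2\rho-\sigma$. Adding the two bounds gives $2(r_a+r_{a'})\ge\sigma+2\rho$, and hence $\varphi_a+\varphi_{a'}\ge0$. Summing over $a\in I$ completes the upper bound.

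For the lower bound, write $k=2p+1$ and split $A$ into groups $A_1,A_2$ of size $k$. In metric $d_1$, all of $A_1$ lies at $0$. The group $A_2$ has $p$ agents at $2$, another $p$ at $3$, and one at $4$. Metric $d_2$ exchanges the roles of the groups.

Agents of $A_2$ rank their own group according to $d_1$, followed by $A_1$ according to $d_2$. Agents of $A_1$ vote symmetrically. Both metrics are consistent with this profile.

By symmetry, assume the outcome $S$ has at least $p+1$ members in $A_2$, and use $d_1$. The committee $A_1$ costs $5p+4$. If $S=A_2$, then $\mathrm{SC}(S)=4k+2p+p+2=11p+6$. Otherwise, $S$ has a member at $0$ and a member at $3$ or $4$, so $\mathrm{SC}(S)\ge3k+5p+4=11p+7$. In both cases the ratio is at least $\frac{11p+6}{5p+4}=\frac{11k+1}{5k+3}$. ∎

## 5 Strategyproof Rules

We now consider utilitarian additive cost and require that no agent can lower their cost by misreporting. Cembrano and Shahkarami (2025) note that rules depending only on the order of the agents on the line are strategyproof when deviations must respect that order. With unrestricted reports, the following simple rule is already optimal.

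**Voting Rule 3 (Fixed Duels).** *For each $j\in[k]$, select the member of $\{2j-1,2j\}$ preferred by a majority of the jury $J=\{2k+1,\dots,n\}$. Break ties in favor of $2j-1$.*

**Theorem 7.** *Let $n\ge6k$. Under utilitarian additive cost, Fixed Duels is strategyproof and has distortion at most $1+\frac{n-2}{2k}$. Every strategyproof rule has at least this distortion, and a line metric witnesses the bound.*

The lower bound rests on two lemmas. The first is a committee version of an argument of Gibbard (1977).

**Lemma 3.** *Let $f$ be strategyproof for additive cost. Suppose agent $a$ ranks $c$ immediately above $b$, where $a\notin\{b,c\}$, and swaps them. Then either the committee is unchanged, or $c$ leaves it and $b$ enters.*

*Proof.* Let $U$ be a nonempty initial segment of a ballot of $a$. Place $U$ at $0$ and all other agents at $1$. This metric is consistent with the ballot, and a committee $S$ has cost $k-|S\cap U|$ for $a$. The ballot must therefore maximize the number of selected agents in $U$ among all reports of $a$.

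Let $S$ and $S'$ be the outcomes before and after the swap. Then $|S\cap U|=|S'\cap U|$ for every initial segment $U$ common to both ballots. It follows that $S$ and $S'$ agree outside $\{b,c\}$. Applying the first paragraph to the segment of the new ballot that ends at $b$ shows that $b\in S$ implies $b\in S'$. Since $|S|=|S'|$, the claim follows. ∎

**Lemma 4.** *Let $n\ge3$, let $f$ be strategyproof for additive cost, and let $c$ be selected at some profile. There is an agent $z\ne c$ for which one of the following holds.*

1. *Agent $c$ is selected whenever $z$ ranks $c$ second.*
2. *Agent $c$ is selected whenever all agents outside $\{c,z\}$ rank $c$ above $z$.*

*Proof.* Associate with a profile the set
$$E=\{(a,b): a,b,c\text{ are distinct and }c\succ_ab\}.$$
Every set of pairs $(a,b)$ with $a,b,c$ distinct arises from some profile. Two profiles with the same set are connected by adjacent swaps in which $c$ is not one of the swapped agents. By Lemma 3, whether $c$ is selected depends only on $E$.

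Call $E$ *winning* if $c$ is selected. Supersets of winning sets are winning. To see this, add a pair $(a,b)$ by choosing a profile in which $a$ ranks $b$ immediately above $c$, swapping the two, and applying Lemma 3.

Take an inclusion-minimal winning set $E$. Suppose it contains $(a,b)$ and $(a',b')$ with $a\ne a'$ and $b\ne b'$. Choose a profile for $E$ in which $a$ ranks $c$ immediately above $b$, and $a'$ ranks $c$ immediately above $b'$. Let $S$ be its outcome.

If $a$ swaps $c$ and $b$, minimality and Lemma 3 imply that $b\notin S$ and that the outcome becomes $(S\setminus\{c\})\cup\{b\}$. If $a'$ then swaps $c$ and $b'$, nothing changes, because $c$ is no longer selected. Performing the swaps in the opposite order reaches the same profile with outcome $(S\setminus\{c\})\cup\{b'\}$. This is a contradiction.

Any two pairs in $E$ thus agree in a coordinate. If two distinct pairs agree in one coordinate, every other pair must agree with them in that same coordinate. Hence all pairs in $E$ have the same first coordinate $z$, or all have the same second coordinate $z$. If $E$ is empty, any $z\ne c$ will do. Since supersets of $E$ are winning, these cases give the two alternatives. ∎

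*Proof of Theorem 7.* Write $D(c)=\sum_{a\in A}d(a,c)$, so that $\mathrm{SC}(S)=\sum_{c\in S}D(c)$.

For the lower bound, take $c$ and $z$ from Lemma 4 and place all other agents at $0$.

In the first alternative, place $z$ at $1$ and $c$ at $2$. Choose a consistent profile in which $z$ ranks $c$ second, so that $c$ is selected. We have $D(c)=2n-3$ and $D(z)=n-1$, and all other agents have $D=3$. The distortion is at least $1+\frac{2n-6}{3k}$, which is at least $1+\frac{n-2}{2k}$ because $n\ge6$.

In the second alternative, place $c$ at $-1$ and $z$ at $1$. Choose a consistent profile in which the agents at $0$ rank $c$ above $z$, so that $c$ is selected. We have $D(c)=D(z)=n$, and all other agents have $D=2$. The distortion is at least $1+\frac{n-2}{2k}$.

We turn to Fixed Duels. Agents outside the jury have no influence. A juror's cost is a sum over duels, and a truthful ballot is optimal in each duel. The rule is therefore strategyproof.

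Let $o$ minimize $D$, and put $x_a=d(a,o)$. Let $w_j$ and $\ell_j$ be the winner and loser of duel $j$. At least $|J|/2\ge2k$ jurors $a$ satisfy $d(a,w_j)\le d(a,\ell_j)$. For each of them, the triangle inequality gives $x_{w_j}-x_{\ell_j}\le2x_a$. Hence $\sum_{a\in J}x_a\ge k(x_{w_j}-x_{\ell_j})$ for every $j$. Averaging over $j$ yields
$$D(o)=\sum_{j=1}^k(x_{w_j}+x_{\ell_j})+\sum_{a\in J}x_a\ge2\sum_{j=1}^kx_{w_j}.$$
Moreover, $D(w_j)\le\sum_{a\ne w_j}(x_a+x_{w_j})=D(o)+(n-2)x_{w_j}$. The outcome thus costs at most $kD(o)+\frac{n-2}{2}D(o)$, while every committee costs at least $kD(o)$. ∎

## 6 Discussion

The two incentive requirements have very different prices in metric peer selection. Impartiality has asymptotically no effect on the optimal deterministic distortion for a single winner, or for utilitarian $q$-cost with $q>k/2$ and $q=o(n)$. It also permits distortion $2$ under additive cost for every committee size. Strategyproofness forces distortion of order $n/k$ under utilitarian additive cost.

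Some gaps remain. For additive cost and $k\ge2$, we do not know the optimal distortion, with or without impartiality. By Proposition 1, a rule that stays a constant below $2$ for $k=o(n)$ must sometimes read the ballots of agents it selects. For $q$-cost with $q>k/2$, it is open whether $7/3$ is achievable in general metrics when $n<2q$, and whether the guarantee of Theorem 5 can be attained impartially. On the line, the optimal worst-case constant lies between $11/5$ and $7/3$.

## References

- N. Alon, F. Fischer, A. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.
- E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 2018.
- I. Caragiannis, N. Shah, and A. Voudouris. The metric distortion of multiwinner voting. *Artificial Intelligence*, 2022.
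- J. Cembrano, F. Fischer, and M. Klimm. Impartial rank aggregation. arXiv:2310.13141, 2023.
- J. Cembrano and G. Shahkarami. Metric distortion in peer selection. arXiv preprint, 2025.
- F. Fischer and M. Klimm. Optimal impartial selection. *SIAM Journal on Computing*, 2015.
- A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.
- V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020.
- A. Goel, R. Hulett, and A. Krishnaswamy. Relating metric distortion and fairness of social choice rules. *NetEcon*, 2018.
- A. Goel, A. Krishnaswamy, and K. Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. *EC*, 2017.
- M. Hajiaghayi and M. Mahdavi. Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts. arXiv:2612.31472, 2026.
- R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 2013.
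- A. Kahng, Y. Kotturi, C. Kulkarni, D. Kurokawa, and A. Procaccia. Ranking wily people who rank each other. *AAAI*, 2018.
- F. E. Kizilkaya, A. Aggarwal, and E. Micha. Metric distortion of social welfare functions. arXiv:2608.21790, 2026.
- F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. *IJCAI*, 2022.
- H. Moulin. The proportional veto principle. *Review of Economic Studies*, 1981.
- D. Mueller. Voting by veto. *Journal of Public Economics*, 1978.
- A. Procaccia and J. Rosenschein. The distortion of cardinal preferences in voting. *CIA*, 2006.
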